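\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\pdet}{\operatorname{pdet}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lq}{\mathcal{L}_q}

\title{Global Convergence of Natural Gradient Descent for Minimizing KL Divergence in Polynomially Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural gradient descent (NGD) is valued because its speed near the optimum does not depend on the conditioning of the Fisher information matrix.
Far from the optimum this matrix can be nearly singular, and the standard global guarantees for minimizing the Kullback-Leibler (KL) divergence either are exponential or require a regularized direction.
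In this work, we show that the choice of learning rate is enough.
On every finite exponential family with $d$ integer-valued statistics, unregularized NGD in the exponential coordinates reaches accuracy $\varepsilon$ from every initial point in $\tilde O(d\log(1/q_{\min}))$ steps.
Here $q_{\min}$ is the smallest target probability, and the hidden factors are logarithmic, also in $1/\varepsilon$, the initial loss and the size of the statistics.
The learning rate makes the exact KL divergence between consecutive iterates reach a prescribed value, even when this increases the loss.
On the probability simplex the factor $\log(1/q_{\min})$ disappears, and we prove that the factor $d$ is necessary.
The result belongs to discrete time: following the natural gradient flow can require $2^{d-1}$ steps.
Polynomial bounds persist under every relative error below $1$, with singular mini-batch Fisher matrices, and, for finding stationary points, with hidden units.
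The analysis rests on a counting inequality that limits how often a step can be large in KL divergence and short in the Fisher metric.
\end{abstract}

\section{Introduction}\label{sec:intro}
The natural gradient \cite{amari98} is a standard remedy for ill-conditioning, with applications to Boltzmann machines \cite{akn92}, policy optimization \cite{kakade01,trpo15} and neural networks \cite{martens20}.
Datar and Ay \cite{datar25} recently examined where its advantage comes from when the KL divergence is minimized over the probability simplex.
They found that the advantage appears in discrete time, where the linearized iteration has condition number $1$ and tolerates relative errors of any size below $1$.
They left open what happens for the nonlinear iteration, for general exponential families such as Boltzmann machines, and for approximate or stochastic updates.

In the mixture coordinates (the $\eta$ coordinates) the natural gradient iteration is linear.
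On a general exponential family, however, recovering a distribution from $\eta$ is the very maximum likelihood problem that one wants to solve.
The iteration that can be implemented is the one in the exponential coordinates (the $\theta$ coordinates), where it coincides with Newton's method and with Fisher scoring.
The loss is then quasi-self-concordant \cite{bach10,sun19}.
For such losses, Karimireddy, Stich and Jaggi \cite{ksj18} bound the number of Newton steps by $e^{O(M)}\log(1/\varepsilon)$, where $M$ is the suitably scaled diameter of the initial sublevel set.
The exponential becomes a polynomial if the direction is modified, by a trust region \cite{ksj18,carmon20} or by adding a multiple of the identity to the Hessian \cite{doikov23}.
An example in \cite{ksj18}, in which a step with exact line search makes almost no progress, is given there as evidence that step sizes cannot replace these modifications.
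The step-size schedules of \cite{hanzely24} assume smoothness in the local norm, whose constants can blow up as probabilities approach zero.

We prove a polynomial bound without modifying the direction.
The learning rate is chosen so that the exact KL divergence between consecutive iterates lies in a prescribed interval.
Upper bounds on this divergence are familiar from trust region policy optimization \cite{trpo15}, but our argument depends on the \emph{lower} bound.
A step that changes the distribution appreciably without reducing the loss must give substantial probability to outcomes that the Fisher matrix had nearly ignored.
These outcomes then supply curvature to later steps, and removing them takes Fisher length, which reduces the loss.
The main contributions are the following.
\begin{enumerate}
\item We show that the natural gradient flow, a straight line in $\eta$, can oscillate exponentially often in $\theta$ (Theorem~\ref{thm:flow}). No analysis that follows the flow can give a polynomial bound.
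\item We prove that unregularized NGD converges globally in $\tilde O(d\log(1/q_{\min}))$ steps (Theorem~\ref{thm:main}). The initial point enters only through the logarithm of the initial loss. The linear dependence on $d$ is optimal up to logarithmic factors among learning rates that never raise the loss by more than $1$ above its initial value (Theorem~\ref{thm:lower}).
\item We establish a global robustness margin of $1$ for the nonlinear iteration (Theorem~\ref{thm:robust}). For non-convex losses, including those of Boltzmann machines with hidden units, we bound the time needed to make the natural gradient small, with no lower bound on the Fisher matrix (Theorem~\ref{thm:hidden}).
\item We show that mini-batches of polynomial size suffice without regularization, although the estimated Fisher matrix may be singular (Theorem~\ref{thm:batch}).
\end{enumerate}

\subsection*{Notation}
We write $\E_p$ for expectation under $p$, $D(q\Vert p)=\E_q\log(q/p)$, and $q_{\min}=\min_x q(x)$.
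Logarithms are natural unless a base is shown.
For a matrix $V\succeq0$, let $V^+$ be its pseudoinverse and $\pdet V$ the product of its nonzero eigenvalues, with $\pdet 0=1$.
The clipping function is $c(t)=\max\{-1,\min\{1,t\}\}$. For all real $t$,
\begin{equation}\label{eq:clip}
c(t)\le t+t^2,\qquad c(t)^2\le t^2 .
\end{equation}

\section{Information Geometry Preliminaries and Natural Gradient Dynamics}
This section fixes the model and the dynamics. The standard facts used here can be found in \cite{amari16,wj08}.

\subsection{Exponential Families in Dual Coordinates}
Let $\Omega$ be a finite set and $\nu:\Omega\to(0,\infty)$ a reference measure.
Let $T:\Omega\to\mathbb{Z}^d$ satisfy $|T_i(x)|\le B$, and assume that $T(\Omega)$ lies in no affine hyperplane.
The exponential family consists of the distributions
\[
p_\theta(x)=\nu(x)\exp\big(\theta^\top T(x)-\psi(\theta)\big),\qquad\theta\in\R^d,
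\]
where $\psi$ is the log-partition function.
The mixture coordinates are $\eta(\theta)=\nabla\psi(\theta)=\E_{p_\theta}T$.
The Fisher matrix is $G(\theta)=\nabla^2\psi(\theta)=\operatorname{Cov}_{p_\theta}T\succ0$, and the Fisher norm is $\|v\|_\theta=(v^\top G(\theta)v)^{1/2}$.
The map $\theta\mapsto\eta(\theta)$ is a diffeomorphism onto the set of means of strictly positive distributions.
Among all distributions with mean $\eta(\theta)$, the distribution $p_\theta$ minimizes $\sum_xp(x)\log(p(x)/\nu(x))$.
Moreover,
\begin{equation}\label{eq:bregman}
D(p_\theta\Vert p_{\theta+s})=\psi(\theta+s)-\psi(\theta)-s^\top\eta(\theta)=\log\E_{p_\theta}e^{s^\top(T-\eta(\theta))}.
\end{equation}
The size of the model enters our bounds through
\begin{equation}\label{eq:N}
N=\min\big\{|\Omega|,\ \lceil 7(d+1)\log_2(2dB)\rceil\big\}.
\end{equation}
Rational statistics are covered by rescaling. For arbitrary real statistics, all our upper bounds hold with $N=|\Omega|$.
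The full simplex on $d+1$ outcomes is obtained by taking the $T_i$ to be indicators of outcomes, and has $N=d+1$.

\subsection{Loss Functions and Natural Gradient Dynamics}
For a target $q=p_{\theta_q}$ with mean $\eta_q$, let $\Lq(\theta)=D(q\Vert p_\theta)$, so that $\nabla\Lq(\theta)=\eta(\theta)-\eta_q$.
This includes fitting a data distribution $\hat q$ outside the model, provided the maximum likelihood estimate $q$ exists, because then $D(\hat q\Vert p_\theta)=D(\hat q\Vert q)+\Lq(\theta)$.
By \eqref{eq:bregman}, the loss $f=\Lq$ satisfies, with equality,
\begin{equation}\label{eq:smooth}
f(\theta+s)\le f(\theta)+\nabla f(\theta)^\top s+D(p_\theta\Vert p_{\theta+s})\qquad\text{for all }\theta,s.
\end{equation}
For a general differentiable $f$, condition \eqref{eq:smooth} says that $\psi-f$ is convex, and is known as relative smoothness \cite{bbt17}.
The natural gradient and its length are
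\begin{equation}\label{eq:lambda}
\grad f(\theta)=G(\theta)^{-1}\nabla f(\theta),\qquad
\lambda(\theta)=\|\grad f(\theta)\|_\theta=\max_{v\ne0}\frac{-\nabla f(\theta)^\top v}{\|v\|_\theta}.
\end{equation}
We study the flow $\dot\theta(t)=-\grad\Lq(\theta(t))$ and the iteration
\begin{equation}\label{eq:iter}
\theta(k+1)=\theta(k)+\alpha_kv_k .
\end{equation}
NGD is the choice $v_k=-\grad f(\theta(k))$.
We abbreviate $p_k=p_{\theta(k)}$, $s_k=\theta(k+1)-\theta(k)$, $\lambda_k=\lambda(\theta(k))$ and $L_k=\Lq(\theta(k))$.
The \emph{slope} of step $k$ is
\[
\mu_k=-\nabla f(\theta(k))^\top v_k/\|v_k\|_{\theta(k)},
\]
and equals $\lambda_k$ for NGD.

\section{Convergence Analysis in Continuous Time}
In the $\eta$ coordinates the flow is $\dot\eta=\eta_q-\eta$, so that $\eta(t)=\eta_q+e^{-t}(\eta(0)-\eta_q)$ \cite{fa95,datar25}.
It is tempting to derive a global bound for NGD by keeping the iterates close to this straight line.
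The following result rules this out.
Its construction adapts the folding idea behind exponentially long paths in parametric linear programming \cite{murty80}.

\begin{theorem}[The flow can be exponentially long]\label{thm:flow}
For every $d\ge2$ there are an exponential family with $|\Omega|=2d+1$ and $B=4$, a target $q$ and an initial point such that the following hold.
\begin{itemize}
\item[(i)] All probabilities along the flow, and those of $q$, are at least $\frac12e^{-24d}$.
\item[(ii)] There are times $t_0<t_1<\dots<t_{2^{d-1}}$ at which the last coordinate $\theta_d(t_i)$ alternates in sign and exceeds $3d/8$ in absolute value.
\end{itemize}
In particular, a polygonal curve that passes, in order, within Euclidean distance $d/4$ of the points $\theta(t_i)$ has at least $2^{d-1}$ segments.
\end{theorem}
\begin{proof}See Appendix~\ref{app:flow}.\end{proof}

This concerns the coordinates in which the steps are taken. The Fisher length of the flow is a different quantity, studied in \cite{sk26}.

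Constant learning rates fail for a simpler reason.
For one binary variable and the uniform target, NGD is the map $\theta\mapsto\theta-\alpha\sinh\theta$.
Let $W\geq1$. If $\alpha\ge2W/\sinh W$, then $|\theta(k)|$ never decreases from $\theta(0)=W$.
For smaller $\alpha$, moving from $1$ to $1/2$ takes $\Omega(e^W/W)$ steps.
Thus a polynomial bound needs adaptive learning rates, and iterates that are allowed to leave the flow.

\section{Convergence Analysis in Discrete Time}
We begin with the inequality on which all the upper bounds rest.
For an infinitesimal step, $D(p_\theta\Vert p_{\theta+s})\approx\frac12\|s\|_\theta^2$.
For a single finite step, the left side can exceed the right side by an arbitrary factor.
The next lemma limits how often this can happen along an arbitrary sequence of points.

\begin{lemma}[Counting inequality]\label{lem:count}
Let $\theta(0),\dots,\theta(K)$ and $m_0,\dots,m_{K-1}$ be points of $\R^d$, and put
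\[
z_k(x)=s_k^\top(T(x)-m_k),\qquad\delta_k=\log\E_{p_k}e^{z_k}.
\]
Suppose that $\delta_k\ge\delta>0$ for all $k<K$ and that $\sum_k\delta_k\le1$.
Let $\ell_k\ge0$ satisfy $\E_{p_k}c(z_k)\le\ell_k^2$ and $\E_{p_k}c(z_k)^2\le\ell_k^2$. Then
\begin{equation}\label{eq:count}
K\le N+\frac{20}{\delta}\Big(\sum_{k<K}\ell_k\Big)^2 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

The main case is $m_k=\eta(\theta(k))$.
Then $\delta_k=D(p_k\Vert p_{k+1})$ by \eqref{eq:bregman}, and \eqref{eq:clip} allows $\ell_k=\|s_k\|_{\theta(k)}$.
So $2N$ consecutive steps of KL divergence about $\delta$ have total Fisher length at least $\sqrt{N\delta/20}$, however degenerate the Fisher matrices are.
The last part of the proof is an integer version of the determinant argument that bounds the eluder dimension of linear functions \cite{rvr13}.

For $\gamma\in(0,1]$, set
\[
\delta(\gamma)=\frac{\gamma^2}{2000N}.
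\]
We call step $k$ a \emph{$\gamma$-step} if $\alpha_k>0$, $\mu_k\ge\gamma$, and
\begin{equation}\label{eq:rule}
\delta(\gamma)\le D(p_k\Vert p_{k+1})\le2\delta(\gamma).
\end{equation}
For $v_k\ne0$, the divergence in \eqref{eq:rule} increases continuously from $0$ to $\infty$ with $\alpha_k$.
A suitable learning rate therefore exists and can be found by bisection.
A single $\gamma$-step may increase the loss, but a block of them cannot.

\begin{proposition}[Descent over a block]\label{prop:block}
Let $f$ satisfy \eqref{eq:smooth}.
\begin{itemize}
\item[(i)] A run of at most $2N$ consecutive $\gamma$-steps increases $f$ by at most $\gamma^2/500$.
\item[(ii)] A run of exactly $2N$ consecutive $\gamma$-steps decreases $f$ by at least $3\gamma\mu/1000$, where $\mu\ge\gamma$ is the smallest of their slopes.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:block}.\end{proof}

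To obtain a linear rate, we compare the length of the natural gradient with the loss.

\begin{lemma}[Global gradient domination]\label{lem:pl}
For $f=\Lq$, let $R_q$ be the smallest number $R\ge1$ such that
\[
\Lq(\theta)\le R\min\{\lambda(\theta),\lambda(\theta)^2\}\qquad\text{for all }\theta\in\R^d .
\]
Then $R_q\le1+\log(1/q_{\min})$. On the full simplex, $R_q=1$ for every target.
\end{lemma}
\begin{proof}See Appendix~\ref{app:pl}.\end{proof}

We can now define the learning rates.

\medskip\noindent\textbf{The KL rule.}
\emph{At step $k$, let $\gamma_k$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ that does not exceed $\min_{j\le k}\mu_j$. Choose any $\alpha_k>0$ satisfying \eqref{eq:rule} with $\gamma=\gamma_k$. If the gradient vanishes, stay at the current point.}
\medskip

The rule uses neither $R_q$ nor the desired accuracy. The following is the main result of the paper.

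\begin{theorem}[Global convergence in polynomially many steps]\label{thm:main}
For every target $q$ and every initial point, NGD on $\Lq$ with the KL rule satisfies $L_k\le L_0+1$ for all $k$. For every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:main}
L_k\le\varepsilon\qquad\text{for all}\quad k\ge2000\,NR_q\log\frac{5R_q(1+L_0)}{\varepsilon}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The bound contains no eigenvalue of a Fisher matrix and no diameter of a sublevel set. Four cases illustrate it.
\begin{itemize}
\item On the simplex, $O(d\log((2+L_0)/\varepsilon))$ steps suffice for every target. Euclidean gradient descent with a constant learning rate, in either dual coordinate system, is governed locally by a condition number that is unbounded over targets when $d\geq2$ \cite[Section 4]{datar25}.
\item For a fully visible Boltzmann machine on $\{0,1\}^n$ with $\|\theta_q\|_1\le W$, we have $d=n(n+1)/2$, $B=1$ and $\log(1/q_{\min})\le n\log2+W$. Hence $\tilde O(n^2(n+W))$ steps suffice.
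\item Logistic regression with spanning covariates $a_1,\dots,a_n\in\mathbb{Z}^d$ is the family with $\Omega=\{0,1\}^n$, $\nu=1$ and $T(y)=\sum_iy_ia_i$. If the maximum likelihood estimate $\theta_q$ exists, Fisher scoring with the KL rule needs $\tilde O\big(d\sum_i(1+|a_i^\top\theta_q|)\big)$ steps.
\item On the instance of Theorem~\ref{thm:flow}, $O(d^2\log(d/\varepsilon))$ steps suffice, whereas following the flow takes $2^{d-1}$.
\end{itemize}

The factor $N$ is invisible in the linearized dynamics, which converge in one step in both coordinate systems \cite[Appendix B]{datar25}.
In the nonlinear dynamics it is necessary, even on the simplex.

\begin{theorem}[Linear dependence on the dimension is necessary]\label{thm:lower}
Let $q$ be uniform on the full simplex of dimension $d\ge5$.
There is an initial point with $L_0=O(d\log d)$ with the following property.
For any real learning rates such that NGD satisfies $L_k\le L_0+1$ for all $k$, we have $L_k>1/5$ for all $k\le(d+1)/2$.
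\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

On this instance Theorem~\ref{thm:main} gives accuracy $1/5$ in $O(d\log d)$ steps.

\subsection{Robustness Analysis with Inexact Directions}
Proposition~\ref{prop:block} uses the directions only through their slopes.
This gives a global counterpart of the linearized robustness result \cite[Theorem 7]{datar25}, with errors measured in the Fisher norm.

\begin{theorem}[Global robustness]\label{thm:robust}
Consider iteration \eqref{eq:iter} for $\Lq$ with the KL rule, and suppose that $\mu_k\ge\rho\lambda_k$ for all $k$, where $\rho\in(0,1]$.
Then Theorem~\ref{thm:main} holds with $R_q$ replaced by $R_q/\rho^2$. The hypothesis holds
\begin{itemize}
\item[(i)] with $\rho^2=1-\sigma^2$, if $v_k=-\grad\Lq(\theta(k))+e_k$ and $\|e_k\|_{\theta(k)}\le\sigma\lambda_k$ for some $\sigma<1$;
\item[(ii)] with $\rho^2=1/\kappa$, if $v_k=-P_k^{-1}\nabla\Lq(\theta(k))$ and $a_kG(\theta(k))\preceq P_k\preceq\kappa a_kG(\theta(k))$ for some $a_k>0$.
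\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The errors may be adversarial, and the rule does not need to know $\rho$.
The margin in (i) is the largest possible, since $\sigma=1$ permits $v_k=0$.
Statement (ii) bounds the cost of any spectral approximation of the Fisher matrix.

\subsection{Non-Convex Losses and Hidden Units}
Suppose that $x=(y,h)$ has a visible part $y$ and a hidden part $h$.
Let $f(\theta)$ be the KL divergence from a data distribution $\hat q(y)$ to the visible marginal of $p_\theta$. Then
\[
\psi(\theta)-f(\theta)=\sum_y\hat q(y)\log\sum_h\nu(y,h)e^{\theta^\top T(y,h)}+\text{const}
\]
is convex, so \eqref{eq:smooth} holds.
This observation underlies the analysis of the EM algorithm in \cite{kks21}, where each iteration solves a complete maximum likelihood problem.
The next result needs one linear solve per iteration, with the Fisher matrix $G$ of the joint model.

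\begin{theorem}[Stationary points]\label{thm:hidden}
Let $f$ satisfy \eqref{eq:smooth}, let $\Delta=f(\theta(0))-\inf f<\infty$, and fix $\gamma\in(0,1]$.
NGD with positive learning rates satisfying \eqref{eq:rule} reaches a point with $\|\grad f(\theta)\|_\theta<\gamma$ within $2N(1+334\Delta/\gamma^2)$ steps.
\end{theorem}
\begin{proof}See Appendix~\ref{app:block}.\end{proof}

This is the classical $\Delta/\gamma^2$ bound for gradient descent, with the Fisher norm in place of the Euclidean norm and $N$ in place of the smoothness constant.

\section{Convergence Analysis with Mini-Batch Fisher Matrices}
In practice, the mean and covariance of $T$ under $p_k$ are estimated from samples.
On the simplex, the estimated covariance is singular as soon as one outcome is missing from the batch.
Theorem~\ref{thm:robust}(ii) would therefore require a batch of size at least of order $1/q_{\min}$ near the target.
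We show that a size polynomial in $\log(1/q_{\min})$ is enough.

At step $k$, draw $b$ independent samples from $p_k$.
Let $\hat\eta_k$ and $\hat G_k$ be the mean and covariance of $T$ under their empirical distribution, and put $\hat g_k=\hat\eta_k-\eta_q$. Define
\begin{equation}\label{eq:batchdir}
v_k=\begin{cases}-\hat G_k^+\hat g_k&\text{if }\hat g_k\in\operatorname{range}\hat G_k,\\-\Pi_k\hat g_k&\text{otherwise,}\end{cases}
\end{equation}
where $\Pi_k$ is the orthogonal projection onto $\ker\hat G_k$.
This is the limiting direction of $-(\hat G_k+\tau I)^{-1}\hat g_k$ as the regularization $\tau$ tends to $0$.
If $\hat g_k=0$, no move is made.
Otherwise, choose $\alpha_k>0$ so that the loss exceeds its linear prediction by a prescribed amount:
\begin{equation}\label{eq:batchrule}
\delta(\gamma)\le L_{k+1}-L_k-\hat g_k^\top s_k\le2\delta(\gamma).
\end{equation}
With the exact gradient this is \eqref{eq:rule}. Note that \eqref{eq:batchrule} still uses exact loss differences along the search line.

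\begin{theorem}[Convergence with singular Fisher estimates]\label{thm:batch}
Let $\varepsilon,\beta\in(0,1)$ and $R\ge1+\log(1/q_{\min})$. Put
\[
\gamma=\sqrt{\varepsilon/(8R)},\qquad K=2N\big(\lfloor4000RL_0/\varepsilon\rfloor+1\big).
\]
There is a number $b_0$, polynomial in $N,R,L_0,1/\varepsilon$ and $1/\beta$, such that for $b\ge b_0$ the iteration \eqref{eq:batchdir}--\eqref{eq:batchrule} satisfies $\min_{k\le K}L_k\le\varepsilon$ with probability at least $1-\beta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:batch}.\end{proof}

In particular, reducing the loss from $2\varepsilon$ to $\varepsilon$ takes $O(NR)$ steps.

\subsection{Summary}
Table~\ref{tab:summary} collects the upper bounds. None of them regularizes the Fisher matrix.

\begin{table}[ht]
\centering
\caption{Global bounds on the number of steps, up to constant and logarithmic factors}\label{tab:summary}
\begin{tabular}{|l|c|c|}
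\hline
\textbf{Setting}&\textbf{Steps}&\textbf{Result}\\
\hline
Simplex, any target&$d$&Theorems~\ref{thm:main}, \ref{thm:lower}\\
Exponential family&$d\log(1/q_{\min})$&Theorem~\ref{thm:main}\\
Relative error $\sigma<1$&$d\log(1/q_{\min})/(1-\sigma^2)$&Theorem~\ref{thm:robust}\\
Hidden units, natural gradient below $\gamma$&$d(1+\Delta/\gamma^2)$&Theorem~\ref{thm:hidden}\\
Mini-batches, loss from $2\varepsilon$ to $\varepsilon$&$d\log(1/q_{\min})$&Theorem~\ref{thm:batch}\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Outlook}
We have shown that the insensitivity of NGD to conditioning holds globally on finite exponential families, provided each step changes the distribution by a prescribed amount.
Locally, the explanation is the identity Hessian found in \cite{datar25}.
Globally, it is that unproductive steps create the curvature that later steps need.
This effect has no counterpart in the flow, and it lets the iteration avoid exponentially many of the flow's oscillations.

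Our bounds count iterations.
Computing expectations or drawing samples can itself be hard, for instance in Boltzmann machines.
The constants have not been optimized, and we make no claim about the empirical performance of the KL rule.
Also, $\log(1/q_{\min})$ need not be polynomial in the length of the input when $q$ is specified through its moments.
Theorem~\ref{thm:main} therefore does not replace the ellipsoid-based algorithms for maximum entropy distributions \cite{sv19}.
We do not know the best dependence on $q_{\min}$ that learning rates can achieve.

Two further directions are continuous sample spaces and nonlinear parametrizations.
For the former, the determinant bound in Lemma~\ref{lem:count} and the gradient domination in Lemma~\ref{lem:pl} need substitutes.
For the latter, a step no longer changes the log-probabilities by an affine function of fixed statistics, and a new idea seems necessary.

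\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:flow}}\label{app:flow}
\begin{proof}
Let $\Omega=\{0\}\cup\{j^+,j^-:1\le j\le d\}$, with $\nu(0)=1$ and $\nu(j^\pm)=e^{-9d}$.
Set $T_j(j^\pm)=\pm4$, set $T_j((j-1)^\pm)=-1$ for $j\ge2$, and let all other values be $0$.
The differences $T(j^+)-T(j^-)$ span $\R^d$. With the convention $\theta_{d+1}=0$,
\begin{equation}\label{eq:pj}
p_\theta(j^\pm)=p_\theta(0)\exp(-9d\pm4\theta_j-\theta_{j+1}).
\end{equation}
For $u\in[-1,1]$, let $\eta[u]$ have first coordinate $u/2$ and $j$th coordinate $-4\cdot8^{-j}$ for $j\ge2$.
Describe a distribution $p$ by
\[
u_j=8^j\big(p(j^+)-p(j^-)\big),\qquad r_j=\min\{p(j^+),p(j^-)\},
\]
so that $p(j^+)+p(j^-)=8^{-j}|u_j|+2r_j$. Then $\E_pT=\eta[u]$ if and only if
\begin{equation}\label{eq:tent}
u_1=u,\qquad u_j=\tau(u_{j-1})+\tfrac12 8^jr_{j-1}\quad(j\ge2),\qquad\text{where }\tau(t)=2|t|-1 .
\end{equation}
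Taking all $r_j=0$ gives a solution $\bar p$ with $|u_j|\le1$, and hence with $1-\bar p(0)\le1/7$.
Taking all $r_j$ small and positive gives a strictly positive solution.
Thus $\eta[u]=\eta(\theta)$ for a unique $\theta$, and from now on $p=p_\theta$.

For any distribution $p'$, the sum $\sum_xp'(x)\log(p'(x)/\nu(x))$ equals $9d(1-p'(0))$ minus the entropy of $p'$.
The entropy lies between $0$ and $\log(2d+1)\le2d$.
Comparing the minimizer $p$ with $\bar p$ gives $1-p(0)\le\frac17+\frac29<\frac12$.
Hence $p(j^\pm)\le p(0)$, and \eqref{eq:pj} yields $4|\theta_j|\le9d+\theta_{j+1}$.
Downward induction on $j$ gives $|\theta_j|\le3d$.
Using \eqref{eq:pj} again,
\begin{equation}\label{eq:rj}
\tfrac12e^{-24d}\le r_j\le e^{-6d}.
\end{equation}
Take the initial point $\eta[-1]$ and the target $\eta[1]$. The flow is $\eta[1-2e^{-t}]$, so \eqref{eq:rj} proves (i).

Since $\tau$ is $2$-Lipschitz, \eqref{eq:tent} and \eqref{eq:rj} give, by induction on $j$,
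\[
|u_j-\tau^{j-1}(u)|\le8^je^{-6d}\le\tfrac12,
\]
where $\tau^{j-1}$ denotes the iterate.
The map $\tau$ sends each half of $[-1,1]$ affinely onto $[-1,1]$.
So $\tau^{d-1}$ takes the values $\pm1$ alternately at $2^{d-1}+1$ equally spaced points of $[-1,1]$.
At these points $u_d$ alternates in sign and $|u_d|\ge\frac12$.
The larger of $p(d^+),p(d^-)$ is then at least $\frac128^{-d}$, and the smaller is at most $e^{-6d}$.
Thus $8\theta_d=\log(p(d^+)/p(d^-))$ has the sign of $u_d$, and
\[
8|\theta_d|\ge(6-\log8)d-\log2>3d .
\]
The last point $u=1$ is reached only in the limit, but by continuity a large finite time can be used in its place. This proves (ii).
Finally, along a polygonal curve as in the statement, the last coordinate changes sign at least $2^{d-1}$ times, and it is affine on each segment.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
\begin{proof}
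Put $\Lambda=\sum_k\ell_k$ and define the unnormalized weights
\[
w_k(x)=p_0(x)\exp\Big(\sum_{j<k}z_j(x)\Big).
\]
Since $p_{k+1}=p_ke^{z_k-\delta_k}$, we have $w_k=p_k\exp(\sum_{j<k}\delta_j)$. Therefore
\begin{equation}\label{eq:w}
p_k\le w_k\le e\,p_k .
\end{equation}

\emph{Step 1: each step places weight on outcomes that it raises sharply.}
Let $S_k=\{x:z_k(x)\ge1\}$. For all real $t$,
\[
e^t-1\le c(t)+c(t)^2+e^t\mathbf 1\{t\ge1\}.
\]
For $t<-1$ the right side is $0$, for $|t|\le1$ we use $e^t\le1+t+t^2$, and for $t>1$ the claim is immediate.
Substituting $t=z_k(x)$, averaging under $p_k$ and using \eqref{eq:w}, we get
\begin{equation}\label{eq:plant}
\delta\le e^{\delta_k}-1\le2\ell_k^2+\sum_{x\in S_k}w_{k+1}(x).
\end{equation}

\emph{Step 2: changing this weight again costs length.}
Call a pair $(k,x)$ with $x\in S_k$ \emph{stable} if $\sum_{k<j<K}|c(z_j(x))|\le\frac12$, and \emph{unstable} otherwise. Define
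\[
r(x)=\sum_{j<K}\sqrt{w_j(x)}\,|c(z_j(x))| .
\]
By the triangle inequality in $\R^\Omega$ and \eqref{eq:w},
\begin{equation}\label{eq:r}
\Big(\sum_xr(x)^2\Big)^{1/2}\le\sum_j\big(e\,\E_{p_j}c(z_j)^2\big)^{1/2}\le\sqrt e\,\Lambda .
\end{equation}
For an unstable pair $(k,x)$, let $k'$ be the first index with $\sum_{k<j\le k'}|c(z_j(x))|>\frac12$.
For $k<i<k'$ no clipping occurs, and $\sum_{k<i<k'}|z_i(x)|\le\frac12$.
Hence $w_j(x)\ge e^{-1/2}w_{k+1}(x)$ for $k<j\le k'$.
The indices $j\in(k,k']$ therefore contribute at least $\frac12e^{-1/4}\sqrt{w_{k+1}(x)}$ to $r(x)$.

For fixed $x$, these intervals are pairwise disjoint.
Indeed, if $x\in S_i$ for some $i>k$, then $c(z_i(x))=1$, so that $k'\le i$.
Since the square of a sum of nonnegative numbers is at least the sum of their squares,
\[
r(x)^2\ge\tfrac14e^{-1/2}\sum_{k:\,(k,x)\text{ unstable}}w_{k+1}(x).
\]
Summing over $x$ and using \eqref{eq:r} gives
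\[
\sum_{(k,x)\text{ unstable}}w_{k+1}(x)\le4e^{3/2}\Lambda^2\le18\Lambda^2 .
\]
Let $I$ be the set of indices $k$ that occur in some stable pair, and let $n=|I|$.
Summing \eqref{eq:plant} over $k\notin I$ yields
\[
(K-n)\delta\le2\sum_k\ell_k^2+18\Lambda^2\le20\Lambda^2 .
\]
It remains to prove $n\le N$.

\emph{Step 3: few steps have a stable pair.}
For each $k\in I$, choose a stable pair $(k,x_k)$. Then
\begin{equation}\label{eq:tri}
z_k(x_k)\ge1,\qquad\sum_{j>k}z_j(x_k)^2\le\tfrac14 .
\end{equation}
The $x_k$ are distinct by \eqref{eq:tri}, so $n\le|\Omega|$. Integrality has not been used so far.

Let $a_k=(1,T(x_k))\in\mathbb{Z}^{d+1}$, and write $z_j(x)=y_j^\top(1,T(x))$ with $y_j\in\R^{d+1}$. Put
\[
V_j=\sum_{k\in I,\,k<j}a_ka_k^\top,\qquad V=\sum_{k\in I}a_ka_k^\top .
\]
By \eqref{eq:tri}, $\sum_{j\in I}y_j^\top V_jy_j\le n/4$.
Hence at least $3n/4$ indices $j\in I$ satisfy $y_j^\top V_jy_j\le1$. Call them good.
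The matrix determinant lemma and a Schur complement give, respectively,
\[
\frac{\pdet(V_j+a_ja_j^\top)}{\pdet V_j}=
\begin{cases}
1+a_j^\top V_j^+a_j&\text{if }a_j\in\operatorname{range}V_j,\\
\operatorname{dist}(a_j,\operatorname{range}V_j)^2&\text{otherwise.}
\end{cases}
\]
The second case occurs at most $d+1$ times.
By Gram--Schmidt, the product of its factors is the Gram determinant of the corresponding vectors $a_j$.
These are linearly independent integer vectors, so the product is at least $1$.
In the first case the factor is always at least $1$. It is at least $2$ when $j$ is good, because
\[
1\le(y_j^\top a_j)^2\le(y_j^\top V_jy_j)(a_j^\top V_j^+a_j)\le a_j^\top V_j^+a_j .
\]
Multiplying all factors and applying Hadamard's inequality, we obtain
\[
2^{3n/4-(d+1)}\le\pdet V\le\det(\mathrm{Id}+V)\le(1+nB^2)^{d+1}.
\]
Put $t=n/(d+1)$. Taking logarithms and using $\log_2(1+t)\le t/4+3/2$ gives
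\[
\tfrac34t-1\le\log_2(1+t)+\log_2\big((d+1)B^2\big)\le\tfrac14t+\tfrac32+\log_2\big((d+1)B^2\big).
\]
Since $(d+1)B^2\le\frac12(2dB)^2$, it follows that $t\le3+4\log_2(2dB)\le7\log_2(2dB)$. Thus $n\le N$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:block} and Theorem~\ref{thm:hidden}}\label{app:block}
\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $\delta_k=D(p_k\Vert p_{k+1})$ and $\ell_k=\|s_k\|_{\theta(k)}$. By \eqref{eq:smooth},
\[
f(\theta(k+1))-f(\theta(k))\le\delta_k-\mu_k\ell_k .
\]
Over at most $2N$ steps, $\sum\delta_k\le4N\delta(\gamma)=\gamma^2/500$. This proves (i).
For (ii), apply Lemma~\ref{lem:count} with $K=2N$, $m_k=\eta(\theta(k))$ and $\delta=\delta(\gamma)$.
Its hypotheses follow from \eqref{eq:bregman} and \eqref{eq:clip}, since $\E_{p_k}z_k=0$ and $\E_{p_k}z_k^2=\ell_k^2$. It gives
\begin{equation}\label{eq:length}
\sum\ell_k\ge\sqrt{N\delta(\gamma)/20}=\gamma/200 .
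\end{equation}
The decrease is therefore at least $\gamma\mu/200-\gamma^2/500\ge3\gamma\mu/1000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
As long as $\lambda_k\ge\gamma$, every step is a $\gamma$-step, and each block of $2N$ steps decreases $f$ by at least $3\gamma^2/1000$.
There cannot be $\lfloor334\Delta/\gamma^2\rfloor+1$ such blocks.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pl}}\label{app:pl}
\begin{proof}
Let $p=p_\theta\ne q$, $u=\log(q/p)$ and $a=\log(1/q_{\min})$.
Then $u\ge-a$, and $u$ differs from $(\theta_q-\theta)^\top T$ by a constant. Put
\[
J=\E_qu-\E_pu=\E_p[u(e^u-1)]=D(q\Vert p)+D(p\Vert q)\ge\Lq(\theta).
\]
Taking $v=\theta_q-\theta$ in \eqref{eq:lambda} gives $\lambda(\theta)\ge J/(\E_pu^2)^{1/2}$. We bound $\E_pu^2$ in two ways.

For $t\ge0$ we have $t^2\le t(e^t-1)$.
For $-a\le t<0$, the inequality $1-e^{t}\ge|t|/(1+|t|)$ gives $t^2\le(1+a)t(e^t-1)$. Hence
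\begin{equation}\label{eq:u2}
\E_pu^2\le(1+a)J,
\end{equation}
so that $\lambda(\theta)^2\ge J/(1+a)$.
Next, $t^2\le e^t$ for $t\ge0$, so $\E_pu^2\le a^2+\E_pe^u=a^2+1$.
This gives $\lambda(\theta)\ge J/(1+a)$, and therefore $R_q\le1+a$.

On the full simplex, every function with $p$-mean zero has the form $v^\top(T-\eta(\theta))$.
The covariance of $T$ with $q/p-1$ under $p$ is $\eta_q-\eta(\theta)$. Thus $v=-\grad\Lq(\theta)$ satisfies
\begin{equation}\label{eq:simplex}
v^\top(T(x)-\eta(\theta))=\frac{q(x)}{p(x)}-1 .
\end{equation}
Consequently $1+\lambda^2=\E_q[q/p]$.
Jensen's inequality gives $\Lq\le\log(1+\lambda^2)\le\min\{\lambda,\lambda^2\}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:robust}}\label{app:main}
\begin{proof}
Assume $\mu_k\ge\rho\lambda_k$ and put $A=R_q/\rho^2\ge1$. Theorem~\ref{thm:main} is the case $\rho=1$.
Once the gradient vanishes the loss stays at zero, so we only consider earlier steps. By Lemma~\ref{lem:pl},
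\begin{equation}\label{eq:A}
L_k\le A\min\{\mu_k,\mu_k^2\}.
\end{equation}
Let phase $j$ consist of the indices $k$ with $\gamma_k=2^{-j}$.
Since $\gamma_k$ is nonincreasing, the phases are consecutive intervals, some possibly empty.
Every step of phase $j$ is a $2^{-j}$-step.
Divide each phase into complete blocks of $2N$ steps and a remainder.
By Proposition~\ref{prop:block}, the loss during and at the end of phase $j$ exceeds its value at the start of that phase by at most $4^{-j}/500$.
Summing over $j$ gives $L_k\le L_0+1$.

\emph{Phase $0$.}
Consider a complete block that takes the loss from $L$ to $L'$, with smallest slope $\mu=\mu_i\ge1$.
By Proposition~\ref{prop:block}(i) and \eqref{eq:A},
\[
L'\le L_i+\tfrac1{500}\le1.002A\mu .
\]
Proposition~\ref{prop:block}(ii) then gives
\[
L-L'\ge\frac{3\mu}{1000}\ge\frac{\max\{1,L'\}}{334A}\ge\frac{1+L'}{668A}.
\]
Each complete block thus decreases $\log(1+\Lq)$ by at least $\log(1+\frac1{668A})\ge\frac1{669A}$.
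So phase $0$ has at most $1338NA\log(1+L_0)+2N$ steps.

\emph{Phase $j\ge1$.}
Put $\gamma=2^{-j}$.
At the first index $k$ of the phase we have $\mu_k<2\gamma$, so $L_k\le4A\gamma^2$ by \eqref{eq:A}.
Each complete block decreases the loss by at least $3\gamma^2/1000$, so there are at most $1334A$ of them.
The phase therefore has at most $2670NA$ steps, and throughout it the loss is at most $5A\cdot4^{-j}$.

It follows that $L_k\le\varepsilon$ in all phases $j\ge\lceil\log_4(5A/\varepsilon)\rceil$. The earlier phases contain at most
\[
1338NA\log(1+L_0)+2N+2670NA\log_4\frac{5A}{\varepsilon}\le2000NA\log\frac{5A(1+L_0)}{\varepsilon}
\]
steps in total. This proves \eqref{eq:main} with $A$ in place of $R_q$.

It remains to check the two cases of Theorem~\ref{thm:robust}. Drop the index $k$ and write $g=\nabla\Lq(\theta)$.
In case (i), expanding $\|v+G^{-1}g\|_\theta^2\le\sigma^2\lambda^2$ gives
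\[
-2g^\top v\ge\|v\|_\theta^2+(1-\sigma^2)\lambda^2\ge2\sqrt{1-\sigma^2}\,\lambda\|v\|_\theta .
\]
In case (ii),
\[
-g^\top v=(v^\top Pv)^{1/2}(g^\top P^{-1}g)^{1/2}\ge\sqrt a\,\|v\|_\theta\cdot\frac{\lambda}{\sqrt{\kappa a}} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $m=d+1\ge6$, $\Omega=\{1,\dots,m\}$, $h=m^{12}$ and $p_0(x)\propto h^{-x}$.
Then $mp_0(x)\ge h^{1-x}$, so $L_0\le m\log h$.
The assumption $L_k\le L_0+1$ implies
\[
\sum_x\log\frac1{p_k(x)}=m(L_k+\log m)\le Q:=2m^2\log h .
\]
Thus $y_k(x,x')=\log(p_k(x)/p_k(x'))$ satisfies $|y_k|\le Q$. By \eqref{eq:simplex},
\[
y_{k+1}(x,x')-y_k(x,x')=\xi_k(x)-\xi_k(x'),\qquad\xi_k(x)=\frac{\alpha_k}{mp_k(x)} .
\]
We claim that, for $k\le m/2$,
\begin{equation}\label{eq:frozen}
|y_k(x,x')-(x'-x)\log h|\le k/m\qquad\text{for all }x,x'\le m-k .
\end{equation}
This holds for $k=0$. Suppose that it holds for $k$, and put $n=m-k$.
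For $x<n$, \eqref{eq:frozen} gives
\[
|\xi_k(x)|\le(e/h)|\xi_k(n)|\le\tfrac12|\xi_k(n)| .
\]
Since $|\xi_k(n)-\xi_k(1)|\le2Q$, it follows that $|\xi_k(n)|\le4Q$.
All values of $\xi_k$ have the same sign, so for $x,x'<n$ we get $|\xi_k(x)-\xi_k(x')|\le4eQ/h\le1/m$.
This proves \eqref{eq:frozen} for $k+1$.

For $k\le m/2$, the set $E=\{2,\dots,m-k\}$ has $q(E)\ge\frac12-\frac1m\ge\frac13$, whereas $p_k(E)\le em/h$ by \eqref{eq:frozen}.
Pinsker's inequality gives $L_k\ge2(\frac13-em^{-11})^2>\frac15$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch}}\label{app:batch}
\begin{proof}
Write $\hat\E_k$ for the average over batch $k$. Put $z_k=s_k^\top(T-\hat\eta_k)$ and $\hat\ell_k=(s_k^\top\hat G_ks_k)^{1/2}$, so that $\hat\E_kz_k=0$ and $\hat\E_kz_k^2=\hat\ell_k^2$.
The quantity in \eqref{eq:batchrule} is
\[
L_{k+1}-L_k-\hat g_k^\top s_k=\psi(\theta(k+1))-\psi(\theta(k))-s_k^\top\hat\eta_k=\log\E_{p_k}e^{z_k}=:\delta_k .
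\]
If $\hat g_k\ne0$, then $\E_q[v_k^\top(T-\hat\eta_k)]=-\hat g_k^\top v_k>0$.
So $v_k^\top(T(x)-\hat\eta_k)>0$ for some $x$, and $\delta_k\to\infty$ as $\alpha_k\to\infty$.
By continuity, a learning rate satisfying \eqref{eq:batchrule} exists.

\emph{Accurate batches.}
Condition on the past and suppose that $L_k>\varepsilon$.
Define $u$ and $J>\varepsilon$ as in Appendix~\ref{app:pl}, with $p=p_k$, and let $\zeta=\frac12\big(\gamma/(2000N)\big)^2$.
Call batch $k$ accurate if
\begin{itemize}
\item[(a)] for every open half-space $H\subset\R^d$, the frequency of $\{T\in H\}$ is within $\zeta$ of its probability under $p_k$, and
\item[(b)] $|\hat\E_ku-\E_{p_k}u|\le J/2$ and $\hat\E_ku^2\le2RJ$.
\end{itemize}
Half-spaces have Vapnik--Chervonenkis dimension $d+1$.
Hence (a) fails with probability at most $8(b+1)^{d+1}e^{-b\zeta^2/32}$ \cite[Theorem 12.5 and Chapter 13]{dgl96}.
Since $t^4\le5e^t$ for $t\ge0$, we have $\E_{p_k}u^4\le(R-1)^4+5\le5R^4$.
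By \eqref{eq:u2} and Chebyshev's inequality, (b) fails with probability at most
\[
\frac{4R}{bJ}+\frac{5R^2}{bJ^2}\le\frac{9R^2}{b\varepsilon^2}.
\]
As $d+1\le N$, there is a polynomial $b_0$ as in the statement for which the two failure probabilities sum to at most $\beta/K$ whenever $b\geq b_0$.
So with probability at least $1-\beta$, every batch $k<K$ with $L_k>\varepsilon$ is accurate.
Assume this event, and suppose for a contradiction that $L_k>\varepsilon$ for all $k\le K$.

\emph{Slopes.}
Let $y=\theta_q-\theta(k)$. By (b),
\[
-\hat g_k^\top y=\E_qu-\hat\E_ku\ge J/2,\qquad y^\top\hat G_ky\le2RJ .
\]
In particular $\hat g_k\neq0$.
If $\hat g_k\in\operatorname{range}\hat G_k$, the Cauchy--Schwarz inequality gives $\hat g_k^\top\hat G_k^+\hat g_k\ge J/(8R)\ge\gamma^2$, and hence $-\hat g_k^\top s_k\ge\gamma\hat\ell_k$.
Otherwise $\hat\ell_k=0$ and $-\hat g_k^\top s_k>0$. In both cases,
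\begin{equation}\label{eq:batchdesc}
L_{k+1}-L_k\le\delta_k-\gamma\hat\ell_k .
\end{equation}

\emph{Lengths.}
We have the identities
\[
c(t)=-1+\int_{-1}^1\mathbf 1\{t>\tau\}\,d\tau,\qquad
c(t)^2=\int_0^12\tau\big(\mathbf 1\{t>\tau\}+\mathbf 1\{t<-\tau\}\big)\,d\tau .
\]
The function $z_k$ depends on the batch, but it is affine in $T$, and (a) holds for all half-spaces at once.
Together with \eqref{eq:clip}, this shows that $\E_{p_k}c(z_k)$ and $\E_{p_k}c(z_k)^2$ are both at most $\hat\ell_k^2+2\zeta$.
Lemma~\ref{lem:count} therefore applies to each block of $2N$ steps, with $m_k=\hat\eta_k$ and $\ell_k=\hat\ell_k+\gamma/(2000N)$.
As in \eqref{eq:length}, $\sum\ell_k\ge\gamma/200$ over the block, so $\sum\hat\ell_k\ge\gamma/250$.
By \eqref{eq:batchdesc}, each block decreases the loss by at least
\[
\frac{\gamma^2}{250}-\frac{\gamma^2}{500}=\frac{\varepsilon}{4000R}.
\]
There are more than $4000RL_0/\varepsilon$ blocks, so $L_K<0$, which is impossible.
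\end{proof}

\end{document}
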